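# RECOVERING CONGESTION FROM WARDROP EQUILIBRIA OBSERVED AT THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baillon and Carlier derived a continuous model of congested traffic from dense cartesian networks. We ask whether its four congestion functions are determined by the equilibrium values of transport plans that start and end on the boundary. Suppose that the planar domain is smooth and simply connected, and that the congestion functions are bounded perturbations of linear ones whose slopes are smooth, positive and equal in opposite directions. We prove that an arbitrarily short boundary arc then determines them, up to adding a gradient and relabelling the streets. For other growth rates, we prove uniqueness up to a gradient from the whole boundary of a convex domain, for increasing, coercive $C^1$ congestion functions that vary slowly in space under heavy traffic. Uniqueness fails in the long-term model, already for linear congestion.

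*2020 Mathematics Subject Classification.* Primary: 35R30, 90B20; Secondary: 49Q22.

*Key words and phrases.* Wardrop equilibria, traffic congestion, inverse problems, Calderón problem, Runge approximation.

## 1. Introduction

In a Wardrop equilibrium, each commuter takes a fastest path, given the congestion caused by the others. A continuous version of this notion was introduced by Carlier, Jimenez and Santambrogio [4]. Baillon and Carlier [1] showed that equilibria on fine cartesian networks converge to an anisotropic variant of it, and Hatchi [9] treated more general networks. In the model of [1], a city is described by four functions $g_i(x,m)$, giving the time per unit length at the point $x$ in the $i$-th direction when the flow in that direction is $m$. In the *short-term* problem, the mass travelling from each origin to each destination is prescribed. In the *long-term* problem, only the distributions of origins and of destinations are.

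These works take the functions $g_i$ as known. We ask whether they can be found without entering the city. An observer sends traffic between boundary points, according to any plan, and records the total travel time at equilibrium. Do these numbers determine the $g_i$?

Our main result, Theorem 3.1, answers this question on a smooth simply connected domain when $g_i(x,m)-a_i(x)m$ is bounded, the slopes $a_i$ being smooth, positive and equal in opposite directions. Observations on any boundary arc determine all four functions at all flow levels, up to two explicit invariances. No smallness is assumed, and the bounded part need only be continuous. Linear growth is the endpoint $p=2$ of the range $p>2$ treated in [1]. Theorem 3.2 allows other growth rates, including that range. It uses the whole boundary of a convex domain, and requires $C^1$ regularity and slow spatial variation under heavy traffic. Its proof is an explicit reconstruction. Finally, Theorem 6.1 shows that both results fail for long-term data.

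To our knowledge, this question has not been studied. Congestion functions on finite networks have been estimated from flows observed on the arcs [2, 18]. Results on boundary data concern a single commodity, which corresponds to the long-term problem. Curtis and Morrow [7] recovered the resistors of a rectangular grid, and Johnson [11] treated nonlinear planar networks. In the continuum, the long-term problem is an elliptic equation [3], and its inverse problem is of Calderón type. In the linear planar case, Imanuvilov, Uhlmann and Yamamoto [10] proved that data on an arc determine an anisotropic conductivity up to a diffeomorphism. We use their theorem.

Quasilinear planar equations are treated in [6, 14, 17] by linearizing the boundary map. The idea that nonlinear effects can remove the diffeomorphism ambiguity appears in [5, 6]. In Theorem 3.1, however, the nonlinearity may be non-differentiable or absent, and the extra information comes from the plan. Heavy traffic from a single commodity leaves the opposite lanes empty. We shape this traffic so that a second commodity, travelling against it, is confined to a thin tube of our choice. The shaping relies on Runge approximation [13], much as for Gebauer's localized potentials [8].

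Section 2 describes the model and its invariances. The uniqueness theorems are stated in Section 3 and proved in Sections 4 and 5. Section 6 deals with long-term data.

## 2. The continuous model

### 2.1. Setting and boundary response

Throughout, $\Omega\subset\mathbb R^2$ is a bounded simply connected domain with $C^\infty$ boundary and outer normal $\nu$. The directions are $v_1=(1,0)$, $v_2=(0,1)$, $v_3=-v_1$, $v_4=-v_2$, with indices taken modulo 4. We write $\partial_i:=v_i\cdot\nabla$ and $t_\pm:=\max(\pm t,0)$.

**Congestion:** A *congestion system* $g=(g_1,\dots,g_4)$ consists of continuous functions $g_i:\overline\Omega\times\mathbb R_+\to\mathbb R_+$ that are nondecreasing in the second variable. We set
$$G_i(x,m):=\int_0^m g_i(x,s)\,ds,\qquad E_g(m):=\sum_{i=1}^4\int_\Omega G_i(x,m_i(x))\,dx .$$

**Paths and flows:** A path is a Lipschitz map $\sigma:[0,1]\to\overline\Omega$. Its length for a nonnegative Borel metric $\xi=(\xi_1,\dots,\xi_4)$ is
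$$L_\xi(\sigma):=\sum_{i=1}^4\int_0^1\xi_i(\sigma)(\dot\sigma\cdot v_i)_+\,dt .$$
A finite nonnegative measure $Q$ on paths has a flow $m^Q=(m_1^Q,\dots,m_4^Q)$, defined by $\int\xi\cdot dm^Q=\int L_\xi\,dQ$.

**Plans and equilibria:** A plan is a finite nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$. Let $\mathcal Q(\gamma)$ be the set of measures $Q$ whose image under $\sigma\mapsto(\sigma(0),\sigma(1))$ is $\gamma$ and for which $m^Q\in L^1(\Omega)^4$. Since $\sum_i(\dot\sigma\cdot v_i)_+v_i=\dot\sigma$, every such $Q$ satisfies
$$\sum_i\int_\Omega\partial_i\varphi\; m_i^Q=\int(\varphi(y)-\varphi(x))\,d\gamma(x,y),\qquad\forall\varphi\in C^1(\overline\Omega).\tag{2.1}$$
The value of the short-term problem is
$$W_g(\gamma):=\inf_{Q\in\mathcal Q(\gamma)}E_g(m^Q)\in[0,+\infty].\tag{2.2}$$
Under the assumptions of [1, Section 5], the minimizers are exactly the continuous Wardrop equilibria. Our proofs do not need a general existence theorem for minimizers.

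**Definition 2.1.** A *gate* is a nonempty, connected, relatively open set $\Sigma\subset\partial\Omega$. The *response* of $g$ on $\Sigma$ is the restriction of $W_g$ to plans concentrated on $\Sigma\times\Sigma$.

**Remark 2.2.** The response can be computed from total travel times. Suppose that $cm^{q-1}-C\le g_i\le C(1+m^{q-1})$ with $c>0$ and $q>1$. Suppose also that, for each $t>0$, the plan $t\gamma$ has a minimizer of finite energy, with flow $m^t$. Its total travel time is $\mathcal T(t)=\sum_i\int g_i(\cdot,m_i^t)m_i^t$. The convex function $s\mapsto W_g(s\gamma)$ is touched from above at $t$ by $s\mapsto E_g(sm^t/t)$, so its derivative there is $\mathcal T(t)/t$. Hence $W_g(\gamma)=\int_0^1\mathcal T(t)\,dt/t$.

### 2.2. Two invariances

Let $\phi\in C^1(\overline\Omega)$ vanish on $\Sigma$. By (2.1), replacing each $g_i$ by $g_i+\partial_i\phi$ does not change the response on $\Sigma$.

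A *relabelling* is a $C^1$ diffeomorphism $F$ of $\overline\Omega$ such that $F=\mathrm{id}$ on $\Sigma$ and $DF=\operatorname{diag}(d_1,d_2)$ with $d_1,d_2>0$. It maps horizontal streets to horizontal streets and vertical streets to vertical ones. Put $d_3:=d_1$, $d_4:=d_2$ and
$$(F^*g)_i(x,m):=d_i(x)\,g_i\Big(F(x),\frac{m}{d_{i+1}(x)}\Big).\tag{2.3}$$
If $Q'$ is the image of $Q$ under $\sigma\mapsto F\circ\sigma$, a change of variables gives $m_i^{Q'}\circ F=m_i^Q/d_{i+1}$. Thus $E_g(m^{Q'})=E_{F^*g}(m^Q)$, and $g$ and $F^*g$ have the same response on $\Sigma$.

### 2.3. Routes and beams

**Routes:** A *route* $\Gamma$ is a simple polygonal path joining two distinct points of $\Sigma$, transversal to $\partial\Omega$ at both ends and otherwise contained in $\Omega$. Its closed legs $\Gamma_1,\dots,\Gamma_n$ have directions $v_{i_1},\dots,v_{i_n}$, and consecutive legs are orthogonal.

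Any two distinct points of $\Sigma$ are joined by a route. Moreover, let $Z\subset\Omega$ be a closed axis-parallel square. A simple axis-parallel polygonal arc crossing $Z$ can be prolonged outside $Z$ into a route. To do so, join its ends to $\Sigma$ by two disjoint arcs in the annulus $\Omega\setminus Z$, and approximate these by axis-parallel ones.

**Beams:** Fix a route and intensities $\lambda=(\lambda_1,\dots,\lambda_n)\in(0,\infty)^n$. For small $|t|$, translate the line carrying $\Gamma_k$ by $(t/\lambda_k)v_{i_k+1}$. The translated lines define a route $\Gamma^t$ close to $\Gamma$. These routes are pairwise disjoint: near a corner they are level sets of the minimum, or of the maximum, of two affine functions. For small $r$, put
$$T_r:=\bigcup_{|t|\le r}\Gamma^t,\qquad R^r:=\int_{-r}^r\delta_{\Gamma^t}\,dt,$$
and let $\beta^r$ be the plan of $R^r$. The tube $T_r$ is a closed strip with two ends on $\Sigma$. Its relative boundary in $\overline\Omega$ is $\Gamma^r\cup\Gamma^{-r}$.

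In the region swept by the $k$-th legs, the flow of $R^r$ equals $\lambda_k$ in direction $v_{i_k}$ and vanishes in the other directions. Therefore
$$\lim_{r\to0}\frac{E_g(m^{R^r})}{2r}=J_g(\Gamma,\lambda):=\sum_{k=1}^n\frac1{\lambda_k}\int_{\Gamma_k}G_{i_k}(x,\lambda_k)\,ds .\tag{2.4}$$

**Traversals:** Let $S$ be a segment with direction $v_i$, and $\pi$ the orthogonal projection onto its line. A path $\sigma$ *traverses* $S$ if $\pi\circ\sigma$ goes from the first end of $S$ to the second. Suppose that this holds, that $\xi_i\ge0$ and $\varphi\in C(S)$, and that $\xi_i(\sigma(t))\ge\varphi(\pi\sigma(t))$ whenever $\pi\sigma(t)\in S$. A one-dimensional change of variables, applied to $\varphi_+$, gives
$$\int_0^1\xi_i(\sigma)(\dot\sigma\cdot v_i)_+\,dt\ge\int_S\varphi\,ds.\tag{2.5}$$

If $S$ is a compact segment in the relative interior of $\Gamma_k$ and $r$ is small, the rectangle
$$P_r(S):=\{x+(t/\lambda_k)v_{i_k+1}\;:\;x\in S,\ |t|\le r\}$$
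occupies the full width of $T_r$. Hence every path in $T_r$ from the initial end to the final end has a subarc in $P_r(S)$ that traverses $S$.

## 3. The uniqueness results

We call a congestion system *asymptotically linear* if there are positive functions $a_i\in C^\infty(\overline\Omega)$ such that
$$a_1=a_3,\qquad a_2=a_4,\qquad \sup_{i,x,m}|g_i(x,m)-a_i(x)m|<\infty .\tag{3.1}$$
This covers the affine systems $b_i(x)+a_i(x)m$ with such slopes and four arbitrary continuous free-flow times $b_i\ge0$. It places no restriction on the shape of $g_i$ on any bounded range of flows.

**Theorem 3.1.** *Let $g$ and $\tilde g$ be asymptotically linear and let $\Sigma$ be any gate. They have the same response on $\Sigma$ if and only if there are a relabelling $F$ and a function $\phi\in C^1(\overline\Omega)$, vanishing on $\Sigma$, such that*
$$(F^*\tilde g)_i(x,m)=g_i(x,m)+\partial_i\phi(x)\qquad\text{for all }i,x,m.$$
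*If $\Sigma=\partial\Omega$, then $F$ is the identity.*

Relabellings cannot be omitted for a short gate. Let $\eta$ be a diffeomorphism of $[0,1]$ equal to the identity outside a compact interval $I\subset(0,1)$. On the unit disc, the map
$$F(x)=\Big(\operatorname{sgn}(x_1)\sqrt{\eta(x_1^2)},\ \operatorname{sgn}(x_2)\sqrt{1-\eta(1-x_2^2)}\Big)$$
is a relabelling for every gate on which $x_1^2\notin I$.

For other growth rates, put $\ell:=\operatorname{diam}\Omega$. We call a congestion system *slowly varying under heavy traffic* if:

- each $g_i$ is $C^1$ on $\overline\Omega\times(0,\infty)$, with $\partial g_i/\partial m>0$;
- $\min_xg_i(x,M)\to\infty$ as $M\to\infty$;
- for all sufficiently large $M$,
$$\ell\max_x|\nabla_xg_i(x,M)|\le\min_xg_j(x,M)\qquad\text{whenever }v_i\perp v_j.\tag{3.2}$$

An example is $b_i(x)+a_i(x)m^{q-1}$, with any $q>1$, arbitrary nonnegative $b_i\in C^1(\overline\Omega)$, and $a_i\in C^1(\overline\Omega)$ such that $\ell\max|\nabla a_i|<\min a_j$ for $v_i\perp v_j$. The exponents considered in [1] are $1<q<2$.

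**Theorem 3.2.** *Let $\Omega$ be convex, and let $g$ and $\tilde g$ be slowly varying under heavy traffic. They have the same response on $\partial\Omega$ if and only if $\tilde g_i=g_i+\partial_i\phi$ for all $i$, with $\phi\in C^1(\overline\Omega)$ vanishing on $\partial\Omega$.*

We do not know whether (3.2) can be removed in general. In both theorems the "if" part was proved in Section 2.2.

## 4. Proof of uniqueness from one gate

In this section $g$ and $\tilde g$ satisfy (3.1) and have the same response on $\Sigma$. Objects attached to $\tilde g$ carry a tilde. Constants $C$ are independent of the large parameter $M\geq1$.

### 4.1. Background traffic

Set
$$A:=\operatorname{diag}(1/a_1,1/a_2),\qquad B:=\operatorname{diag}(a_2,a_1),\qquad E_0(m):=\frac12\sum_i\int_\Omega a_im_i^2 .$$
Let $\mathcal H$ be the space of $u\in C^\infty(\overline\Omega)$ such that $\operatorname{div}(A\nabla u)=0$ and $A\nabla u\cdot\nu$ has compact support in $\Sigma$.

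Since $\Omega$ is simply connected, each $u\in\mathcal H$ has a stream function $\psi$:
$$A\nabla u=\nabla^\perp\psi:=(\partial_2\psi,-\partial_1\psi),\qquad\operatorname{div}(B\nabla\psi)=0 .\tag{4.1}$$
The flux $A\nabla u\cdot\nu$ is the tangential derivative of $\psi$. As $\Sigma$ is connected, we may normalize $\psi$ so that its trace belongs to $C_c^\infty(\Sigma)$. Conversely, each such trace determines $\psi$, and then $u\in\mathcal H$ up to a constant.

**Lemma 4.1.** *Let $u\in\mathcal H$. The oriented level curves of $\psi$ define a plan $\gamma_u$ on $\Sigma\times\Sigma$ and a measure $Q^u\in\mathcal Q(\gamma_u)$ with flow $m_i^u:=(\partial_iu)_+/a_i$. Moreover, if $m\in L^2(\Omega)^4$ satisfies $\sum_i\int\partial_iu\,(m_i-m_i^u)=0$, then*
$$E_0(m)=E_0(m^u)+E_0(m-m^u)+\sum_i\int_\Omega(\partial_iu)_-\,m_i .\tag{4.2}$$

*Proof.* By Sard's theorem, almost every $t$ is a regular value of $\psi$ and of its trace. The level set $\{\psi=t\}$ is then a finite union of smooth closed curves and arcs with ends in $\Sigma$. Orient them by $A\nabla u$. The function $u$ increases strictly along them, so there are no closed curves.

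Let $Q^u$ be the integral in $t$ of the sum of the Dirac masses at these arcs. Its mass is $\frac12\int_{\partial\Omega}|A\nabla u\cdot\nu|<\infty$. By the coarea formula, its flow is $(A\nabla u\cdot v_i)_+=m_i^u$.

Expanding the squares gives
$$E_0(m)-E_0(m^u)-E_0(m-m^u)=\sum_i\int(\partial_iu)_+(m_i-m_i^u).$$
Now use $(\partial_iu)_+=\partial_iu+(\partial_iu)_-$ and $(\partial_iu)_-m_i^u=0$. □

**Lemma 4.2.** *Fix $u\in\mathcal H$ and $K\ge0$. If $Q\in\mathcal Q(M\gamma_u)$ and $E_g(m^Q)\le W_g(M\gamma_u)+K$, then*
$$\|m^Q-Mm^u\|_{L^2}+M\sum_i\int_\Omega(\partial_iu)_-\,m_i^Q\le C.\tag{4.3}$$

*Proof.* By (3.1), $m^Q\in L^2$, and $E_g-E_0$ is Lipschitz for the $L^2$ norm. We also have $W_g(M\gamma_u)\le E_g(Mm^u)$. By (2.1), identity (4.2) applies to $Mu$ and $m^Q$. It gives
$$E_0(m^Q-Mm^u)+M\sum_i\int(\partial_iu)_-m_i^Q\le K+C\|m^Q-Mm^u\|_{L^2}.$$
The claim follows because $E_0$ is a coercive quadratic form. □

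### 4.2. The heavy traffic limit

For a diffeomorphism $F$, write
$$F_*B:=\frac{DF\,B\,DF^T}{|\det DF|}\circ F^{-1}.$$
We use the following result of Imanuvilov, Uhlmann and Yamamoto [10, Theorem 1.2 of the arXiv version]. It is stated there for $H^{1/2}$ traces supported in $\Sigma$, which is equivalent by density.

> Let $B,\tilde B$ be smooth, symmetric, positive definite matrix fields on $\overline\Omega$. Suppose that, for every trace in $C_c^\infty(\Sigma)$, the solutions of $\operatorname{div}(B\nabla\psi)=0$ and $\operatorname{div}(\tilde B\nabla\tilde\psi)=0$ with that trace satisfy $B\nabla\psi\cdot\nu=\tilde B\nabla\tilde\psi\cdot\nu$ on $\Sigma$. Then $\tilde B=F_*B$ for a $C^8$ diffeomorphism $F$ of $\overline\Omega$ equal to the identity on $\Sigma$.

**Lemma 4.3.** *There is an orientation-preserving diffeomorphism $F$ of $\overline\Omega$, equal to the identity on $\Sigma$, such that $\tilde A=F_*A$ and*
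$$\tilde u:=u\circ F^{-1}\in\tilde{\mathcal H},\qquad\gamma_{\tilde u}=\gamma_u,\qquad\forall u\in\mathcal H.\tag{4.4}$$

*Proof.* Fix a trace in $C_c^\infty(\Sigma)$, and let $(u,\psi)$ and $(\tilde u,\tilde\psi)$ be the corresponding solutions of (4.1) for the two systems. The fields $\sum_im_i^uv_i=\nabla^\perp\psi$ and $\sum_im_i^{\tilde u}v_i=\nabla^\perp\tilde\psi$ are divergence-free and have the same normal trace. By (2.1), the tilde version of (4.2) therefore applies to $M\tilde u$ and to any square-integrable flow $m^Q$ with $Q\in\mathcal Q(M\gamma_u)$. It gives $\tilde E_0(m^Q)\ge M^2\tilde E_0(m^{\tilde u})$.

For $0<\delta<1$ we have $E_{\tilde g}\ge(1-\delta)\tilde E_0-C_\delta$, so
$$(1-\delta)M^2\tilde E_0(m^{\tilde u})-C_\delta\le W_{\tilde g}(M\gamma_u)=W_g(M\gamma_u)\le M^2E_0(m^u)+CM .$$
Thus $\tilde E_0(m^{\tilde u})\le E_0(m^u)$, and equality holds by symmetry. In terms of stream functions,
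$$\int_\Omega B\nabla\psi\cdot\nabla\psi=\int_\Omega\tilde B\nabla\tilde\psi\cdot\nabla\tilde\psi .$$
By polarization, the conormal derivatives agree on $\Sigma$, and the quoted theorem provides $F$. It preserves orientation because it fixes a boundary arc. Since $A=B/\det B$ and $\det F_*B=(\det B)\circ F^{-1}$, we also have $\tilde A=F_*A$.

Finally, $\psi\circ F^{-1}$ solves the tilde equation and has the same trace as $\psi$, so it equals $\tilde\psi$. The chain rule gives
$$\tilde A\nabla(u\circ F^{-1})=\frac{DF\,A\nabla u}{\det DF}\circ F^{-1}=\nabla^\perp\tilde\psi .$$
Hence $u\circ F^{-1}\in\tilde{\mathcal H}$. The map $F$ sends the oriented level arcs of $\psi$ to those of $\tilde\psi$ and fixes their ends, which proves (4.4). □

So far only long-term information has been used. We now add a second commodity.

### 4.3. Confining a beam

In this subsection $F$ is any diffeomorphism with the properties of Lemma 4.3.

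**Lemma 4.4.** *Let $u\in\mathcal H$, let $\beta$ be a plan on $\Sigma\times\Sigma$, and let $R\in\mathcal Q(\beta)$ have bounded flow. Assume that, for some $\kappa>0$ and all $i$, $\partial_iu\le-\kappa$ a.e. on $\{m_i^R>0\}$. Then there are $R_M\in\mathcal Q(\beta)$ such that*
$$\limsup_{M\to\infty}E_{\tilde g}(m^{R_M})\le E_g(m^R),\qquad\lim_{M\to\infty}\sum_i\int_\Omega(\partial_i\tilde u)_+\,m_i^{R_M}=0 .\tag{4.5}$$

*Proof.* Choose $Q\in\mathcal Q(M\gamma_u)$ with $E_g(m^Q)\le W_g(M\gamma_u)+1/M$. By (4.3), the integral of $m_i^Q$ over $\{m_i^R>0\}$ is at most $C/M$. By (3.1),
$$G_i(x,s+t)-G_i(x,s)-G_i(x,t)=\int_0^s\big(g_i(x,s'+t)-g_i(x,s')\big)\,ds'\le C(1+t)\,s\,\mathbf 1_{\{t>0\}}.$$
Testing with $Q+R$ gives
$$W_g(M\gamma_u+\beta)\le W_g(M\gamma_u)+E_g(m^R)+C/M.$$
The responses agree and $\gamma_u=\gamma_{\tilde u}$. Hence there is $P\in\mathcal Q(M\gamma_{\tilde u}+\beta)$ with
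$$E_{\tilde g}(m^P)\le W_{\tilde g}(M\gamma_{\tilde u})+E_g(m^R)+C/M.\tag{4.6}$$

Weight each path by the density $d\beta/d(M\gamma_{\tilde u}+\beta)$, evaluated at its ends. This splits $P$ as $Q'+R_M$, with $Q'\in\mathcal Q(M\gamma_{\tilde u})$ and $R_M\in\mathcal Q(\beta)$. A convex function on $\mathbb R_+$ vanishing at $0$ is superadditive, so
$$E_{\tilde g}(m^{Q'})+E_{\tilde g}(m^{R_M})\le E_{\tilde g}(m^P).$$
Since $E_{\tilde g}(m^{Q'})\ge W_{\tilde g}(M\gamma_{\tilde u})$, the first part of (4.5) follows from (4.6). In particular, $m^{R_M}$ is bounded in $L^2$. Lemma 4.2 also applies to $Q'$ and gives $\|m^{Q'}-Mm^{\tilde u}\|_{L^2}\le C$.

By convexity and (4.6),
$$\sum_i\int\tilde g_i(\cdot,m_i^{Q'})\,m_i^{R_M}\le E_{\tilde g}(m^P)-E_{\tilde g}(m^{Q'})\le C .$$
On the other hand, (3.1) gives
$$\tilde g_i(\cdot,m_i^{Q'})\ge M(\partial_i\tilde u)_+-\tilde a_i|m_i^{Q'}-Mm_i^{\tilde u}|-C .$$
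The Cauchy–Schwarz inequality now yields $M\sum_i\int(\partial_i\tilde u)_+m_i^{R_M}\le C$. □

To choose $u$, we need a version of the Runge property. The proof is the classical duality argument of Lax [13].

**Lemma 4.5.** *Let $K\subset\Omega\cup\Sigma$ be compact, and assume that each component of $\overline\Omega\setminus K$ meets $\partial\Omega$. Let $\theta\in C^\infty(\mathbb R^2)$ satisfy $\operatorname{div}(A\nabla\theta)=0$ Lebesgue-a.e. on $K$. For each $\delta>0$ there is $u\in\mathcal H$ with $|u-\theta|+|\nabla u-\nabla\theta|\le\delta$ on $K$.*

*Proof.* Choose a gate $\Sigma'$ that contains $K\cap\partial\Omega$ and has compact closure in $\Sigma$. Push $\Sigma'$ slightly outwards, leaving the rest of the boundary fixed, to obtain a smooth domain $\Omega'\supset\Omega\cup\Sigma'$. Put $U:=\Omega'\setminus\overline\Omega$. Every component of $\Omega'\setminus K$ meets $U$. Extend $A$ to a smooth positive definite field on $\overline{\Omega'}$, and set $\mathcal L:=-\operatorname{div}(A\nabla\,\cdot)$.

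For $h\in L^4(\Omega')$ of mean zero, let $Nh$ be the mean-zero solution of $\mathcal LNh=h$ with zero conormal derivative. The operator $N$ is bounded into $W^{2,4}(\Omega')\subset C^1(\overline{\Omega'})$. Let $X$ consist of the functions $c+Nh$, with $c\in\mathbb R$ and $h\in C_c^\infty(U)$ of mean zero. Their restrictions to $\overline\Omega$ belong to $\mathcal H$.

Let $\Lambda$ be a linear functional on $C^1(\overline{\Omega'})$ that vanishes on $X$ and satisfies $|\Lambda(\varphi)|\le C\max_K(|\varphi|+|\nabla\varphi|)$. By the Hahn–Banach theorem, it suffices to prove $\Lambda(\theta)=0$.

There is $\zeta\in L^{4/3}(\Omega')$ with $\Lambda(Nh)=\int\zeta h$ for all $h$ of mean zero. This function is constant on $U$, so we may assume that it vanishes there. For $\varphi\in C_c^\infty(\Omega')$, the function $N\mathcal L\varphi-\varphi$ is constant, and hence
$$\Lambda(\varphi)=\int_{\Omega'}\zeta\,\mathcal L\varphi .$$
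Taking $\varphi$ supported off $K$ shows that $\mathcal L\zeta=0$ in $\Omega'\setminus K$. By elliptic regularity and unique continuation, $\zeta=0$ there. Taking $\varphi=\theta$ near $K$, we obtain $\Lambda(\theta)=\int_K\zeta\,\mathcal L\theta=0$. □

We say that $u$ *descends* along a route $\Gamma$ if $\partial_{i_k}u<0$ on $\Gamma_k$ for every $k$.

**Lemma 4.6.** *Let $\Gamma$ be a route with given intensities.*

1. *Let $z$ be in the relative interior of $\Gamma_k$, and let $p\in\mathbb R^2$ satisfy $p\cdot v_{i_k}<0$. There are functions $u_0\in\mathcal H$ descending along $\Gamma$ with $\nabla u_0(z)$ arbitrarily close to $p$.*

2. *Let $u_0\in\mathcal H$ descend along $\Gamma$. For every sufficiently small $r$, every $r'\in(r,2r)$ and every $\delta>0$, there are $u\in\mathcal H$ and $R_M\in\mathcal Q(\beta^r)$ such that $|\nabla u-\nabla u_0|\le\delta$ on $T_r$, (4.5) holds with $R=R^r$, and*
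$$\lim_{M\to\infty}R_M\big(\{\sigma:\sigma([0,1])\subset F(T_{r'})\}\big)=2r .\tag{4.7}$$

*Proof.* 1. Let $s$ denote arclength on $\Gamma$. Near each point of $\Gamma$, corners included, the function $(p\cdot v_{i_k})s$ is the restriction of an affine function. Near $z$ we can choose this affine function with gradient $p$. A partition of unity gives a smooth extension $\theta$ with $\nabla\theta(z)=p$. Since $\Gamma$ has measure zero, Lemma 4.5 applies with $K=\Gamma$.

2. For small $r$, there is $\kappa>0$ such that $\partial_iu_0\le-2\kappa$ a.e. on $\{m_i^{R^r}>0\}$. We may assume $\delta\le\min(\kappa,1)$. Take
$$K=T_r\cup\Gamma^{r'}\cup\Gamma^{-r'}.$$
These three sets are disjoint, and all four components of $\overline\Omega\setminus K$ meet $\partial\Omega$. Choose a smooth $\theta$ equal to $u_0$ near $T_r$ in $\overline\Omega$, and to the constant $3+\max_{T_r}u_0$ near $\Gamma^{\pm r'}$. Lemma 4.5 gives $u\in\mathcal H$ with the required gradient bound and
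$$u\ge1+\max_{T_r}u\quad\text{on }\Gamma^{r'}\cup\Gamma^{-r'}.$$
Lemma 4.4 applies to $u$ and $R^r$, and provides $R_M$.

Now $R_M$-a.e. path starts in $T_r\cap\Sigma$, which $F$ fixes. If such a path leaves $F(T_{r'})$, it meets $F(\Gamma^{r'}\cup\Gamma^{-r'})$, where $\tilde u$ exceeds its initial value by at least $1$. Since
$$\sum_i(\partial_i\tilde u)_+(\dot\sigma\cdot v_i)_+\ge\nabla\tilde u\cdot\dot\sigma,$$
the path has length at least $1$ for the metric $((\partial_i\tilde u)_+)_i$. By (4.5), the mass of these paths tends to zero. The total mass of $R_M$ is $2r$, which gives (4.7). □

### 4.4. Recovering the directions of the streets

**Lemma 4.7.** *The diffeomorphism $F$ of Lemma 4.3 is a relabelling.*

*Proof.* Suppose that, for some $z\in\Omega$ and some $j$, the vector $\tau:=DF(z)v_j$ is not parallel to an axis. Choose $l$ with $\tau\cdot v_l>0$. Since $\tau$ and $v_l$ are independent, there is $\tilde p$ with
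$$\tilde p\cdot v_l>0,\qquad\tilde p\cdot\tau<0 .$$
Take a route having $z$ inside a leg of direction $v_j$, with all intensities equal to $1$. Apply the first part of Lemma 4.6 with $p=DF(z)^T\tilde p$. We obtain $u_0$ descending along the route, with $\partial_l\tilde u_0(F(z))>0$.

Let $S$ be a segment of that leg centred at $z$. Choose it so short that $\partial_l\tilde u_0>0$ on $F(S)$ and that $F\cdot v_l$ increases strictly along $S$. We can then fix $r$ and $c>0$ so small that:

- $\partial_l\tilde u_0\ge2c$ on $F(P_r(S))$;
- $F\cdot v_l$ increases by at least $c$ between the ends of any path in $P_{2r}(S)$ that traverses $S$.

Let $r'\in(r,2r)$. Apply the second part of Lemma 4.6, with $\delta$ so small that $\partial_l\tilde u\ge c$ on $F(P_r(S))$. Almost every path counted in (4.7) has a subarc in $F(P_{r'}(S))$ that advances by at least $c$ in direction $v_l$. Therefore
$$\liminf_{M\to\infty}\int_{F(P_{r'}(S))}m_l^{R_M}\ge2rc .$$
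By (4.5), the contribution of $F(P_r(S))$ to this integral tends to zero. Hence
$$2rc\le\big|F(P_{r'}(S)\setminus P_r(S))\big|^{1/2}\limsup_{M\to\infty}\|m_l^{R_M}\|_{L^2}.$$
By the first part of (4.5), the last factor is bounded independently of $r'$. Letting $r'\downarrow r$ gives a contradiction.

Thus $DF$ is diagonal or antidiagonal at each point. As $DF$ is continuous and invertible, the same alternative holds throughout $\overline\Omega$. On $\Sigma$, it has the eigenvalue $1$ and a positive determinant, so both eigenvalues are positive. It is therefore diagonal with positive entries on $\Sigma$, and hence everywhere. □

If $\Sigma=\partial\Omega$, then $F=\mathrm{id}$. Indeed, the first component of $F$ is constant on vertical segments and equals $x_1$ on the boundary, and likewise for the second component.

### 4.5. Recovering the congestion functions

By (2.3) and $\tilde A=F_*A$, the system $F^*\tilde g$ is asymptotically linear with the same slopes as $g$. It also has the same response. We replace $\tilde g$ by $F^*\tilde g$, so that Section 4.3 applies with $F=\mathrm{id}$.

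**Lemma 4.8.** *For every route and all intensities, $J_{\tilde g}(\Gamma,\lambda)=J_g(\Gamma,\lambda)$.*

*Proof.* Choose $u_0$ descending along $\Gamma$, and a compact segment $S_k$ in the relative interior of each leg. For small $r$, apply Lemma 4.6 with $r'=r+r^2$. The rectangles $P_k:=P_{r'}(S_k)$ are disjoint.

Fix $k$, write $i=i_k$, and let $\varphi_r(x)$ be the minimum of $\tilde g_i(\cdot,\lambda_k)$ on the cross-section of $P_k$ through $x\in S_k$. By (2.5) and (4.7),
$$\liminf_{M\to\infty}\int_{P_k}\tilde g_i(\cdot,\lambda_k)\,m_i^{R_M}\ge2r\int_{S_k}\varphi_r\,ds .$$
The function $\tilde G_i(x,\cdot)$ lies above its tangent at $\lambda_k$. Consequently,
$$\liminf_{M\to\infty}\frac1{2r}\int_{P_k}\tilde G_i(\cdot,m_i^{R_M})\ge\frac1{2r}\int_{P_k}\big(\tilde G_i(\cdot,\lambda_k)-\lambda_k\tilde g_i(\cdot,\lambda_k)\big)+\int_{S_k}\varphi_r\,ds .$$
The width of $P_k$ is $2r'/\lambda_k$, so the right-hand side tends to $\lambda_k^{-1}\int_{S_k}\tilde G_i(\cdot,\lambda_k)\,ds$ as $r\to0$.

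Sum over $k$, and use $\tilde G_i\ge0$, (4.5) and (2.4). This gives
$$\sum_k\frac1{\lambda_k}\int_{S_k}\tilde G_{i_k}(\cdot,\lambda_k)\,ds\le J_g(\Gamma,\lambda).$$
Letting each $S_k$ exhaust $\Gamma_k$, we get $J_{\tilde g}\le J_g$. The reverse inequality follows by exchanging the two systems. □

*End of the proof of Theorem 3.1.* For $m>0$, set $h_i(x,m):=(\tilde G_i-G_i)(x,m)/m$. Lemma 4.8 says that
$$\sum_k\int_{\Gamma_k}h_{i_k}(x,\lambda_k)\,ds=0\tag{4.8}$$
for all routes and intensities. Every sufficiently short segment of direction $v_i$ near a point of $\Omega$ is a whole leg of some route. Varying only its intensity in (4.8), and then shrinking the segment, shows that $h_i$ does not depend on $m$.

Next compare two routes that agree outside a small square. The first crosses the square in a straight line. The second replaces a piece of this line by the other three sides of a rectangle built on it. Subtract the two identities (4.8) and shrink the replaced piece to a point, keeping the height of the rectangle fixed. This gives $\int_S(h_i+h_{i+2})\,ds=0$ for all short segments $S$ parallel to $v_i$. Thus $h_3=-h_1$ and $h_4=-h_2$.

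The same comparison, without shrinking, now shows that $h_1dx_1+h_2dx_2$ has zero integral around small rectangles. Since $\Omega$ is simply connected, this form equals $d\phi$. We have $\phi\in C^1(\overline\Omega)$ because the $h_i$ are continuous up to the smooth boundary. By (4.8), $\phi$ is constant on $\Sigma$, and we take this constant to be zero. Finally, differentiate $\tilde G_i-G_i=m\,\partial_i\phi$ with respect to $m$. □

## 5. Straight equilibria and reconstruction

In this section $\Omega$ is convex, $\Sigma=\partial\Omega$, and the systems are slowly varying under heavy traffic. For a continuous metric $\xi$, let $c_\xi(x,y)$ be the infimum of $L_\xi$ over paths from $x$ to $y$. This is a Lipschitz function of $(x,y)$.

Fix $z\in\Omega$, orthogonal directions $v_i,v_j$, and numbers $\lambda,\lambda',s,M>0$. Let $z^-,z^+\in\partial\Omega$ be such that $[z^-,z]$ has direction $v_i$ and $[z,z^+]$ has direction $v_j$. These two segments form a route $\Gamma$. Define
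$$f_i(x):=\lambda+s|(x-z)\cdot v_j|,\qquad f_j(x):=\lambda'+s|(x-z)\cdot v_i|,\qquad f_{i+2}=f_{j+2}:=M .$$
Each $f_k$ is constant along chords of direction $v_k$. Sending traffic along these chords with transverse density $f_k$ defines a measure $Q_f$ with flow $f$. Its plan $\gamma_f$ is concentrated on $\partial\Omega\times\partial\Omega$ and does not involve $g$. Put $\xi_k:=g_k(\cdot,f_k)$.

**Proposition 5.1.** *Let $I\subset(0,\infty)$ be a compact interval. If $s$ is large enough, and then $M$ is large enough, the following holds for all $z,i,j$ and all $\lambda,\lambda'\in I$. The measure $Q_f$ is concentrated on $\xi$-geodesics and minimizes (2.2) for $\gamma_f$, and*
$$c_\xi(z^-,z^+)=\int_{[z^-,z]}g_i(\cdot,\lambda)\,ds+\int_{[z,z^+]}g_j(\cdot,\lambda')\,ds .\tag{5.1}$$

*Proof.* **Step 1: choice of $s$.** Let $K$ bound the spatial Lipschitz constants of all the $g_k(\cdot,\lambda)$, $\lambda\in I$. Set
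$$\omega(t):=\min_{k,\ x\in\overline\Omega,\ \lambda\in I}\big(g_k(x,\lambda+t)-g_k(x,\lambda)\big).$$
This function is nondecreasing and tends to infinity. On each bounded interval it is at least a positive multiple of $t$. For large $s$ we thus have $\omega(st)\ge Kt$ on $[0,\ell]$.

If $x\in\overline\Omega$ projects orthogonally to $x'\in[z^-,z]$, then
$$\xi_i(x)\ge g_i(x,\lambda)+K|x-x'|\ge g_i(x',\lambda).$$
The same holds for $\xi_j$ and the second leg. Every path from $z^-$ to $z^+$ traverses both legs. By (2.5), its length is at least the right-hand side of (5.1), which equals $L_\xi(\Gamma)$.

**Step 2: choice of $M$.** For large $M$,
$$\ell\operatorname{Lip}(\xi_k)\le\min\xi_{k+1}+\min\xi_{k-1},\qquad k=1,\dots,4.\tag{5.2}$$
For $k=i+2$ and $k=j+2$, this follows from (3.2). For $k=i$ and $k=j$, the left-hand side is bounded independently of $M,z,\lambda,\lambda'$, while the right-hand side tends to infinity.

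Let $S$ be a chord of direction $v_k$, and let $\sigma$ be a path with the same ends. Let $t$ be the largest distance from $\sigma$ to the line of $S$. The path travels at least $t$ in each of the directions $v_{k\pm1}$. By (2.5) and (5.2),
$$L_\xi(\sigma)\ge\int_S\xi_k\,ds-t\,\ell\operatorname{Lip}(\xi_k)+t(\min\xi_{k+1}+\min\xi_{k-1})\ge\int_S\xi_k\,ds .$$
So all these chords are geodesics, and $\int\xi\cdot f=\int c_\xi\,d\gamma_f$.

For any plan $\beta$ and any $P\in\mathcal Q(\gamma_f+\beta)$, convexity now gives
$$E_g(m^P)\ge E_g(f)+\int_\Omega\xi\cdot(m^P-f)\ge E_g(f)+\int c_\xi\,d\beta .\tag{5.3}$$
Taking $\beta=0$ proves that $Q_f$ is a minimizer. □

*Proof of Theorem 3.2.* Choose $s$ and $M$ suitable for both systems. Let $R^r$ be the beam around $\Gamma$ with unit intensities. Apply (5.3) to $\tilde g$, and test the problem for $g$ with $Q_f+tR^r$. Since the responses agree,
$$t\int c_{\tilde\xi}\,d\beta^r\le W_g(\gamma_f+t\beta^r)-W_g(\gamma_f)\le t\int L_\xi\,dR^r+o(t).$$
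Divide by $2rt$, let $t\to0$, and then let $r\to0$. We obtain $c_{\tilde\xi}(z^-,z^+)\le L_\xi(\Gamma)=c_\xi(z^-,z^+)$, and equality holds by symmetry.

With $h_k:=\tilde g_k-g_k$, formula (5.1) gives
$$\int_{[z^-,z]}h_i(\cdot,\lambda)\,ds=-\int_{[z,z^+]}h_j(\cdot,\lambda')\,ds$$
for $i\in\{1,3\}$, $j\in\{2,4\}$ and all $\lambda,\lambda'>0$. The left side does not involve $(j,\lambda')$, and the right side does not involve $(i,\lambda)$. Both therefore equal a function $\phi$ of $z$ alone.

Differentiating along the legs gives $\partial_k\phi=h_k(\cdot,m)$ for all $k$ and $m>0$, and by continuity for $m=0$. Hence $\phi\in C^1(\overline\Omega)$. It vanishes at both ends of every horizontal or vertical chord, and these ends cover $\partial\Omega$. □

The reconstruction is Hölder stable for the round-trip times $g_i(x,\lambda)+g_{i+2}(x,\lambda')$, which are unchanged by adding a gradient. For comparison, only logarithmic stability is possible in the classical Calderón problem under finite smoothness bounds [15].

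**Corollary 5.2.** *Let $I,s,M$ be as in Proposition 5.1 for both $g$ and $\tilde g$. Suppose that their travel times (5.1) differ by at most $\delta\in(0,1]$ for all $z,i,j$ and all $\lambda,\lambda'\in I$. Then*
$$\big|(\tilde g_i-g_i)(x,\lambda)+(\tilde g_{i+2}-g_{i+2})(x,\lambda')\big|\le C\sqrt\delta$$
*for all $i$, $x\in\overline\Omega$ and $\lambda,\lambda'\in I$. The constant depends only on $\Omega$ and on the spatial Lipschitz constants of the two systems for flows in $I$.*

*Proof.* Let $H(x)$ be the expression to be estimated. Compare the two routes that reach $z$ in directions $v_i$ and $v_{i+2}$, with intensities $\lambda$ and $\lambda'$, and then follow the same second leg with the same intensity. Subtracting their travel-time errors gives a function $\Psi(z)$ with $|\Psi|\le2\delta$. By (5.1), $\partial_i\Psi=H$.

If the closed disc of centre $z$ and radius $t$ lies in $\Omega$, it follows that $|H(z)|\le4\delta/t+t\operatorname{Lip}(H)$. By convexity, for small $t$ each point of $\overline\Omega$ is within $Ct$ of such a centre. Take $t$ to be a small multiple of $\sqrt\delta$. □

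## 6. The long-term variant

For finite nonnegative measures $\mu_0,\mu_1$ of equal mass, let $W_g^{\rm lt}(\mu_0,\mu_1)$ be the infimum of $W_g(\gamma)$ over plans with these marginals. The next result rests on Tartar's change of variables for conductivities (see [12]). The additional requirement is that the new conductivity be diagonal, so that it again describes a cartesian network.

**Theorem 6.1.** *There are smooth positive functions $\alpha\not\equiv1$, equal to $1$ near $\partial\Omega$ and arbitrarily close to $1$ in $C^1$, such that the systems*
$$g_i(x,m)=m,\qquad\tilde g_1=\tilde g_3=\frac m{\alpha(x)},\qquad\tilde g_2=\tilde g_4=\alpha(x)m$$
*satisfy $W_g^{\rm lt}(\mu_0,\mu_1)=W_{\tilde g}^{\rm lt}(\mu_0,\mu_1)$ for all marginals on $\partial\Omega$. Their short-term responses on $\partial\Omega$ are different.*

*Proof.* **Step 1: reduction to vector fields.** For a linear system with $a_1=a_3$ and $a_2=a_4$, the long-term value is (compare [3])
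$$\inf\Big\{\frac12\int_\Omega A^{-1}V\cdot V\;:\;V\in L^2(\Omega)^2,\ \int_\Omega V\cdot\nabla\varphi=\int\varphi\,d(\mu_1-\mu_0)\ \ \forall\varphi\in C^1(\overline\Omega)\Big\}.\tag{6.1}$$
One inequality follows from (2.1), with $V=\sum_im_i^Qv_i$. For the other, we use Smirnov's decomposition in the form of [16, Theorem 4.10]. For each admissible $V$, it provides a measure $Q$ with end marginals $\mu_0,\mu_1$, whose paths follow the direction of $V$ and have total intensity at most $|V|$. Thus $m_i^Q\le(V\cdot v_i)_+$.

If $F$ is a diffeomorphism equal to the identity near $\partial\Omega$, the substitution $V\mapsto(DF\,V/\det DF)\circ F^{-1}$ shows that (6.1) is the same for $A$ and $F_*A$.

**Step 2: an orthogonal change of variables.** After a translation, assume that $Z=(-\rho,\rho)^2$ has closure in $\Omega$. Take a nonzero $\chi\in C_c^\infty(Z)$ that is odd in $x_1$, and put $F_1:=x_1+\varepsilon\chi$ with $\varepsilon>0$ small. The gradient lines of $F_1$ are the graphs of the solutions of
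$$\frac{dx_2}{dx_1}=\frac{\partial_2F_1}{\partial_1F_1}.$$
The right-hand side is odd in $x_1$ and supported in $Z$. Each solution is therefore even in $x_1$, and takes the same constant value for $x_1\le-\rho$ and for $x_1\ge\rho$. Let $F_2(x)$ be this value for the solution through $x$.

Then $F=(F_1,F_2)$ is smooth, equals the identity outside $Z$, and satisfies $\nabla F_1\cdot\nabla F_2=0$. It tends to the identity in $C^2$ as $\varepsilon\to0$, so it is a diffeomorphism for small $\varepsilon$. Orthogonality gives
$$F_*\mathrm{Id}=\operatorname{diag}(\alpha,1/\alpha),\qquad\alpha:=\frac{|\nabla F_1|}{|\nabla F_2|}\circ F^{-1},$$
and Step 1 yields equality of the long-term values.

If $\alpha\equiv1$, then $F$ is holomorphic and equals the identity outside $Z$, hence everywhere. This contradicts $\chi\ne0$. So $\tilde g_i-g_i$ depends on $m$, and the short-term responses differ by Theorem 3.1. □

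For small $\varepsilon$, these two systems satisfy (3.2) as well as (3.1). Neither uniqueness theorem therefore remains true for long-term data.
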